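# UNI-MODE UNIQUENESS IN ALL THREE MODES DOES NOT IMPLY UNIQUENESS OF CANDECOMP/PARAFAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a three-way CANDECOMP/PARAFAC (CP) decomposition must be unique when each of its three loading matrices is unique. The answer is negative over both the real and the complex numbers. For every $N\ge2$ we construct arrays, of very large rank $R$, that have exactly $N$ decompositions into $R$ terms. These decompositions have the same loading matrices up to the order of the columns, yet no two of them share a rank-one term. We also prove that two $R$-term decompositions of an array with the same loading vectors coincide if the three k-ranks are at least 2 and add up to at least $R+4$. This is about half the sum required in Kruskal's condition. For every triple of k-ranks at least 2 with sum $R+3$, two different decompositions with the same loading vectors exist.

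**Key words.** uni-mode uniqueness, CANDECOMP/PARAFAC, linearly dependent loadings, k-rank, colorful matchings

**AMS subject classifications.** 15A69, 14N07, 05C70

## 1. Introduction

The CP model writes a three-way array as a sum of outer products,

$$\mathcal X=[\mathbf A,\mathbf B,\mathbf C]=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r. \tag{1.1}$$

The loading vectors $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of the loading matrices $\mathbf A,\mathbf B,\mathbf C$. We take them to be nonzero, with real or complex entries. Two decompositions are counted as one if they consist of the same rank-one terms, and (1.1) is *essentially unique* if $\mathcal X$ has no other decomposition with $R$ terms.

Write $k_{\mathbf A}$ for the k-rank of $\mathbf A$, the largest $k$ for which any $k$ columns are linearly independent. Kruskal [11] obtained essential uniqueness from

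$$k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge2R+2. \tag{1.2}$$

Guo, Miron, Brie, and Stegeman [8] studied a weaker property, *uni-mode uniqueness*. The matrix $\mathbf A$ is called *unique* if every $R$-term decomposition $[\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]$ of $\mathcal X$ has $\bar{\mathbf A}$ equal to $\mathbf A$ up to permutation and nonzero scaling of the columns. They proved that $\mathbf A$ is unique when (1.2) holds with $\operatorname{rank}(\mathbf A)$ in place of $k_{\mathbf A}$. Further criteria are given in [6].

Suppose that such criteria succeed in all three modes. Every alternative decomposition then satisfies

$$\bar{\mathbf A}=\mathbf A\Pi_1\Delta_1,\qquad\bar{\mathbf B}=\mathbf B\Pi_2\Delta_2,\qquad\bar{\mathbf C}=\mathbf C\Pi_3\Delta_3, \tag{1.3}$$

with permutation matrices $\Pi_i$ and invertible diagonal matrices $\Delta_i$. *Does essential uniqueness follow?*

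The classical proof of Kruskal's theorem reaches (1.3) and then uses (1.2) a second time to show that the three permutations agree [16]. One might expect this second use to be unnecessary. Uniqueness in every mode already excludes collinear loadings, shorter decompositions, and every continuous family of decompositions. To our knowledge, the question has not been addressed.

We show that an additional hypothesis is needed: an array can determine every one of its loading vectors without determining any of its rank-one terms. We then find the exact bound on the sum of the k-ranks under which (1.3) forces two decompositions to agree.

Section 2 contains the counterexamples and section 3 the positive result. Section 4 shows that its bound is sharp. Earlier work is discussed in section 5, and section 6 concludes. The proofs are collected in the appendices.

## 2. Uniqueness in every mode without essential uniqueness

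### 2.1. The number of decompositions

We first record what uniqueness in every mode does imply.

**PROPOSITION 2.1.** *If $\mathbf A$, $\mathbf B$, and $\mathbf C$ in (1.1) are each unique, then $\mathcal X$ has rank $R$ and at most $R!$ decompositions with $R$ terms. If $R\ge2$, all three k-ranks are at least 2.*

*Proof.* This is shown in Appendix A. □

Our main result is that every finite number of decompositions occurs.

**THEOREM 2.2.** *Let $N\ge2$. There are integers $K$ and $d$ such that, for infinitely many $R$, there is a real array $\mathcal X$ of size $I\times(R-d)\times K$, for some $I$, with the following properties over both $\mathbb R$ and $\mathbb C$.*

1. *The rank of $\mathcal X$ is $R$, and $\mathcal X$ has exactly $N$ decompositions with $R$ terms.*
2. *Each of the three loading matrices is unique, and $\operatorname{rank}(\mathbf B)=R-d$.*
3. *No two of the $N$ decompositions have a rank-one term in common.*

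*Proof.* The array is constructed in section 2.2. Appendix B shows that it has no further decompositions. □

A unique loading matrix of full column rank forces essential uniqueness [8, Theorem 3.1]. Theorem 2.2 shows that a bounded rank deficiency in that matrix can destroy this conclusion, even if the other two matrices are unique as well.

### 2.2. The construction

Put

$$\nu=2N+1,\qquad\mu=(N-1)\nu,\qquad\rho=N+\mu,\qquad\delta=\mu\rho.$$

Choose $M\ge3$ so large that $Q=M^N$ and $Q'=Q+\delta+N\mu$ satisfy

$$\tfrac32\left(Q-2NM^{N-1}-12\nu^2\right)>Q'. \tag{2.1}$$

Next choose

$$K>\max\left\{Q+NQ(Q'+N+\mu),\ (\mu+1)\big(N+\mu+(\mu+1)Q\big)\right\}. \tag{2.2}$$

Finally, let $m\ge\mu K$ be sufficiently large in terms of $N,M,K$, and put $R=mN+Q$.

Let $Z=\mathbb C^\nu$. The mode one space is $U=\mathbb C^m\oplus Z$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb C^m$. The mode three space is $V=\mathbb C^K$. Elements of $U\otimes V$ are viewed as matrices with rows in $V$.

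Let $P=\mathbb Z/N\mathbb Z$, and let $G=(\mathbb Z/M\mathbb Z)^P$ have unit vectors $v_p$, $p\in P$. Put

$$Z'=\Big\{(z_p)_{p\in P}\in Z^N:\ \sum_pz_p=0\Big\},\qquad\dim Z'=\mu.$$

The data of the construction are

- vectors $\zeta_j=(z_{j,p})_{p\in P}\in Z'$ and $c_{j,i}\in V$, for $1\le j\le m$ and $i\in P$;
- vectors $u_g\in Z$ and $c_g\in V$, for $g\in G$.

Their coordinates, taken in a rational basis in the case of $Z'$, are chosen real and algebraically independent over $\mathbb Q$.

We index the $R$ components by the pairs $(j,i)$ and the elements of $G$. The pairs with a given $j$ form *block* $j$, and $G$ forms the *core*. Let $\varepsilon_{j,i},\varepsilon_g$ be the corresponding basis of $\mathbb C^R$. For $p\in P$ define a linear map $T_p:\mathbb C^R\to U\otimes V$ by

$$T_p\varepsilon_{j,i}=(e_j+z_{j,i+p})\circ c_{j,i},\qquad T_p\varepsilon_g=u_{g-v_p}\circ c_{g+v_p}. \tag{2.3}$$

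Let $\mathbf A_p$ and $\mathbf C_p$ have as columns the left and right factors in (2.3). Changing $p$ only permutes the columns of each matrix. Let the rows of $\mathbf B$ be a real basis of

$$\mathcal B=\{\beta\in\mathbb C^R:\ T_p\beta\text{ does not depend on }p\}.$$

The mode two slices of $[\mathbf A_p,\mathbf B,\mathbf C_p]$ are the matrices $T_p\beta$, where $\beta$ runs over the rows of $\mathbf B$. Hence

$$\mathcal X=[\mathbf A_p,\mathbf B,\mathbf C_p],\qquad p\in P, \tag{2.4}$$

are $N$ decompositions of one array with the same loading vectors.

The blocks can compensate for any affine combination of the $N$ versions of the core, even one whose coefficients are linear maps acting in mode one. We will show that every short decomposition arises, up to a bounded error, from such a combination. The core is designed so that any combination other than the $N$ original ones has too large a rank.

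## 3. A pairing condition

Once (1.3) is known, it remains to decide which loading vectors belong together. This requires much less than (1.2).

**THEOREM 3.1.** *Let $[\mathbf A,\mathbf B,\mathbf C]=[\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]$ be two $R$-term decompositions related by (1.3). If*

$$\min(k_{\mathbf A},k_{\mathbf B},k_{\mathbf C})\ge2\quad\text{and}\quad k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge R+4, \tag{3.1}$$

*then they consist of the same rank-one terms.*

*Proof.* Appendix C derives this from a matching theorem of Boyadzhiyska, Christoph, and Szabó [3]. □

The theorem does not assume that $R$ is the rank. Together with Proposition 2.1 it gives the following.

**COROLLARY 3.2.** *If $\mathbf A$, $\mathbf B$, and $\mathbf C$ are each unique and $k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge R+4$, then (1.1) is essentially unique.*

## 4. Examples

*Example 1.* Let

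$$\mathbf A=\begin{bmatrix}1&1&1\\1&0&-1\end{bmatrix},\quad\mathbf B=\begin{bmatrix}1&1&1\\0&-1&1\end{bmatrix},\quad\mathbf C=\begin{bmatrix}1&1&1\\1&-1&0\end{bmatrix}.$$

Direct calculation gives $[\mathbf A,\mathbf B,\mathbf C]=[\mathbf B,\mathbf A,\mathbf C]$. The matrices $\mathbf A$ and $\mathbf B$ have the same columns, so these two different decompositions satisfy (1.3). The k-ranks add up to $R+3$.

This does not answer the question of section 1. The matrices $\mathbf b_r\circ\mathbf c_r$ span a hyperplane in the space of $2\times2$ matrices. For every $\mathbf b\neq0$, this hyperplane contains a nonzero matrix $\mathbf b\circ\mathbf c$, which can be exchanged into its basis. Thus $\mathbf B$ is not unique. Excluding additional decompositions is the main difficulty in Theorem 2.2.

*Example 2.* We show that $R+4$ in Theorem 3.1 cannot be replaced by $R+3$ for any triple of k-ranks at least 2. Let $d_1,d_2,d_3\ge1$ have sum $R$. Put

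$$\varphi_1=\frac{\pi d_2}{R},\qquad\varphi_2=-\frac{\pi d_1}{R},\qquad\varphi_3=0,\qquad\theta_r=\frac{(4r+1)\pi}{2R}\quad(r\bmod R),$$

and define

$$f_h(\theta)=\big(1,\cos(\theta-\varphi_h),\dots,\cos^{d_h}(\theta-\varphi_h)\big)^T,\qquad h=1,2,3.$$

Take $\mathbf a_r=f_1(\theta_r)$, $\mathbf b_r=f_2(\theta_r)$, and $\mathbf c_r=f_3(\theta_r)$.

Each sum $\theta_r+\theta_s$ is an odd multiple of $\pi/R$, whereas $2\varphi_h$ is an even multiple. Hence the $R$ numbers $\cos(\theta_r-\varphi_h)$ are distinct. The loading matrices are therefore Vandermonde matrices with k-ranks $d_h+1$, whose sum is $R+3$.

Every entry of $f_1(\theta)\circ f_2(\theta)\circ f_3(\theta)$ is a trigonometric polynomial of degree at most $R$. Its part of frequency $R$ is a multiple of $\cos R\theta$, because $\sum_hd_h\varphi_h=0$. Its parts of frequencies $1,\dots,R-1$ sum to zero over the points $\theta_r$, and also over the points $-\theta_r$. So each entry has the same sum over these two sets. Since $f_h(-\theta)=f_h(\theta+2\varphi_h)$, we obtain

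$$\sum_r\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r=\sum_r\mathbf a_{r+d_2}\circ\mathbf b_{r-d_1}\circ\mathbf c_r.$$

As $0<d_2<R$, the two sides share no term.

## 5. Comparison to earlier uniqueness results

### 5.1. Decompositions with common loading matrices

The passage from (1.3) to essential uniqueness is made under (1.2) in [11, 16] and in the recent geometric proof [2]. The generalization of Kruskal's theorem in [12] avoids this step, but it requires the three ranks to add up to at least $2R+2$.

The closest work is that of Domanov and De Lathauwer [7], who compare decompositions with one or two common loading matrices. For a common matrix $\mathbf C$, their Proposition 1.20 assumes

$$\max\big(\min(k_{\mathbf A},k_{\mathbf B}-1),\min(k_{\mathbf A}-1,k_{\mathbf B})\big)+k_{\mathbf C}\ge R+1.$$

For common matrices $\mathbf A$ and $\mathbf C$ with $k_{\mathbf C}\ge2$, their Proposition 1.21 allows $k_{\mathbf C}$ to be replaced by $\operatorname{rank}(\mathbf C)$.

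If all ranks and k-ranks equal $k\ge2$, Kruskal's condition covers $R\le(3k-2)/2$, and these two propositions cover $R\le2k-2$. Theorem 3.1, which uses three common matrices, covers $R\le3k-4$. Example 2 shows that this is the exact range.

Arrays with finitely many, but more than one, minimal decompositions are known. A general complex $4\times4\times4$ array of rank 6 is an example [4]. The new feature of Theorem 2.2 is that all minimal decompositions agree in every mode.

### 5.2. Sources of the methods

Adjoining slices to allow prescribed modifications of a smaller array is a familiar device in work on tensor rank; see, for example, Shitov [15]. Those slices have rank one and are handled by the substitution method. Our blocks give slices of rank $N$, and Lemma B.5 takes the place of substitution.

Lemma B.3 uses Strassen's lower bound [17] in the form given by Ottaviani [14]. The monomial count in Lemma B.5 follows the idea of Freiman's lemma on sumsets [18]. Example 2 combines Vandermonde loadings, which Derksen [5] used to show that (1.2) is sharp, with cyclic matchings like those in [1].

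## 6. Conclusions

Uniqueness of all three loading matrices leaves a finite ambiguity, and this ambiguity can have any size. It disappears when the k-ranks add up to at least $R+4$.

Two quantitative questions remain. Our counterexamples have very large rank, and we do not know the smallest rank at which one exists. Also, the bound $R+4$ is proved sharp for Theorem 3.1 only. A smaller bound may suffice under the stronger hypothesis of Corollary 3.2.

## Appendix A. Proof of Proposition 2.1

A shorter decomposition could be padded with zero columns, contradicting uniqueness of $\mathbf A$. So the rank is $R$.

In a minimal decomposition, the outer products of the loading vectors of any two modes are linearly independent. Otherwise, one term could be absorbed into the others. An $R$-term decomposition is therefore determined by how it pairs the columns of $\mathbf B$ with those of $\mathbf C$. There are at most $R!$ pairings.

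Suppose that $\mathbf a_1=\mathbf a_2$ after scaling. Then $\mathbf b_1$ and $\mathbf b_2$ are independent. The identity

$$\mathbf b_1\circ\mathbf c_1+\mathbf b_2\circ\mathbf c_2=(\mathbf b_1+t\mathbf b_2)\circ\mathbf c_1+\mathbf b_2\circ(\mathbf c_2-t\mathbf c_1)$$

produces infinitely many mode two directions, contradicting uniqueness of $\mathbf B$. The other modes are symmetric. □

## Appendix B. Proof of Theorem 2.2

We work over $\mathbb C$. Since the decompositions (2.4) are real, the real statement follows. A quantity is called *bounded* if it has an upper bound depending only on $N,M,K$.

Let $C_j=\operatorname{span}\{c_{j,i}:i\in P\}$ and $C_0=\operatorname{span}\{c_g:g\in G\}$. Their dimensions are $N$ and $Q$. Any family of these spaces whose dimensions add up to at most $K$ is in direct sum.

Define

$$T_*=\frac1N\sum_pT_p,\qquad\Gamma=(T_p-T_*)_{p\in P}:\mathbb C^R\to Z'\otimes V.$$

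Then $\ker\Gamma=\mathcal B$, and

$$T_*\varepsilon_{j,i}=e_j\circ c_{j,i},\qquad\Gamma\varepsilon_{j,i}=\zeta_{j,i}\circ c_{j,i},\qquad\text{where }\zeta_{j,i}=(z_{j,i+p})_{p\in P}.$$

By algebraic independence, any $\mu K$ of the matrices $\zeta_{j,i}\circ c_{j,i}$ from distinct blocks form a basis of $Z'\otimes V$. Thus $\Gamma$ is onto, $\dim\mathcal B=R-\mu K$, and

$$\mathcal B\text{ and any }\mu K\text{ vectors }\varepsilon_{j,i}\text{ from distinct blocks span }\mathbb C^R. \tag{B.1}$$

For a linear map $\Lambda:Z'\to U$, put $T_\Lambda=T_*+(\Lambda\otimes\mathrm{id})\Gamma$. The $p$th coordinate projection $Z'\to Z$ gives $T_\Lambda=T_p$. Write $L_p,L_*,L_\Lambda$ for the ranges of $T_p,T_*,T_\Lambda$. All these maps agree on $\mathcal B$, and their common image $H$ of $\mathcal B$ is the span of the mode two slices of $\mathcal X$.

We need five lemmas. The first lets us use genericity even with respect to objects that depend on the data.

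**LEMMA B.1.** *Let $F\subset\mathbb C$ be a field generated by $\tau$ numbers. After at most $\tau$ data coordinates are discarded, the remaining ones are algebraically independent over $F$.*

*Proof.* Adjoin the data coordinates to $F$ and choose among them a transcendence basis over $F$. By additivity of transcendence degree, it omits at most $\tau$ of them. □

Given $F$, we fix such a choice. A block, or a vector $u_g$, is called *$F$-generic* if none of its coordinates is discarded.

**LEMMA B.2.** *The map $T_p$ is injective. The only rank-one matrices in $L_p$ are multiples of the $R$ matrices in (2.3).*

*Proof.* Suppose that $T_p\beta$ has rank at most one. For $j\le m$, its row $j$ is $\sum_i\beta_{j,i}c_{j,i}\in C_j$. The spaces $C_j$ meet pairwise in zero, so $\beta$ is supported on the core and at most one block. The mode three vectors of these components are independent, and their mode one vectors are nonzero and pairwise nonproportional. Hence $\beta$ has at most one nonzero entry, and none if $T_p\beta=0$. □

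In particular, $\dim H=R-\mu K$.

**LEMMA B.3.** *Let $\Lambda_p:Z\to U$, $p\in P$, be linear maps whose sum is the inclusion. If at least two of them are nonzero, then*

$$\mathcal G=\sum_{g\in G}\sum_{p\in P}(\Lambda_pu_{g-v_p})\circ\varepsilon_g\circ c_{g+v_p}$$

*has rank greater than $Q'$.*

*Proof.* Since $\nu>2N$, some $\Lambda_p$ has rank at least 3. Choose $p'\ne p$ with $\Lambda_{p'}\ne0$. Identify $G$ with $\{0,\dots,M-1\}^P$. Call $l\in G$ *good* if all its coordinates lie between 1 and $M-2$ and the three vectors

$$\Lambda_pu_{l-2v_p},\qquad\Lambda_{p'}u_{l-2v_{p'}},\qquad\Lambda_pu_{l-v_p-v_{p'}} \tag{B.2}$$

are independent.

Write $\Lambda_p,\Lambda_{p'}$ in a basis of the sum of their ranges, and let $F$ be generated by the at most $4\nu^2$ entries. The three indices in (B.2) are distinct, and some choice of three vectors $u$ makes (B.2) independent. So (B.2) is independent whenever its three vectors $u$ are $F$-generic. By Lemma B.1, at most $b=2NM^{N-1}+12\nu^2$ indices are not good.

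Apply in mode one a linear map $U\to\mathbb C^3$ that preserves the independence of (B.2) for every good $l$. Write the resulting array as $\sum_{g,l}t_{g,l}\circ\varepsilon_g\circ c_l$. Using the cross product, define

$$\mathcal K:(\mathbb C^3)^G\to(\mathbb C^3)^G,\qquad(\mathcal K\xi)_g=\sum_lt_{g,l}\times\xi_l.$$

This map depends linearly on the array and has rank at most 2 for a rank-one array. Therefore $\operatorname{rank}\mathcal K\le2\operatorname{rank}\mathcal G$.

Order $G$ lexicographically, with coordinate $p$ first and $p'$ second. Let $0\ne\xi\in\ker\mathcal K$, and let $l$ be the first index with $\xi_l\ne0$. Suppose that $l$ is good, and let $a_1,a_2,a_3\in\mathbb C^3$ be the images of (B.2). The equations with $g=l-v_p$ and $g=l-v_{p'}$ reduce to

$$a_1\times\xi_l=0,\qquad a_2\times\xi_l+a_3\times\xi_{l+v_p-v_{p'}}=0,$$

because all their other terms have indices before $l$. The first makes $\xi_l$ a nonzero multiple of $a_1$. The dot product of the second with $a_3$ then gives $\det(a_3,a_2,a_1)=0$, a contradiction.

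A kernel vector is thus determined by its values at the indices that are not good. Hence $\operatorname{rank}\mathcal K\ge3(Q-b)$, and (2.1) finishes the proof. □

**LEMMA B.4.** *Let $L\supset H$ be spanned by at most $R$ rank-one matrices. If $\dim(L+L_\Lambda)/L\le\delta$, then $\Lambda$ is one of the $N$ coordinate projections.*

*Proof.* Extend $\Lambda$ to $Z^N$ by sending $(z,\dots,z)$ to $z$, and let $\Lambda_p:Z\to U$ be the components of the extension. They sum to the inclusion, and

$$T_\Lambda\varepsilon_g=\sum_p(\Lambda_pu_{g-v_p})\circ c_{g+v_p}.$$

These matrices have rank at most $N$ and are the mode two slices of $\mathcal G$. By Lemma B.3, it suffices to prove $\operatorname{rank}\mathcal G\le Q'$.

Let $S$ be the span of the matrices $T_\Lambda\varepsilon_{j,i}=(e_j+\Lambda\zeta_{j,i})\circ c_{j,i}$. By (B.1), $L_\Lambda=H+S$. So $L+S=L+L_\Lambda$ has dimension at most $R+\delta$.

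We claim that if $\beta$ vanishes on the core and $T_\Lambda\beta$ has rank $r\le Q'+N$, then $\beta$ involves at most $r+\mu$ blocks. Indeed, $T_*\beta$ has rank at most $r+\mu$, since $\operatorname{rank}\Lambda\le\mu$. It has a nonzero row in $C_j$ for every block $j$ involved. By (2.2), any $r+\mu+1$ such rows would be independent.

Apply the claim with $r=0$ to a general linear relation among the $T_\Lambda\varepsilon_{j,i}$. It follows that all such relations are supported on one set of at most $\mu$ blocks. Hence $\dim S\ge mN-N\mu$. Consequently, $L+S$ is spanned by $S$ and at most $Q'$ rank-one matrices $E_a$.

Write each $T_\Lambda\varepsilon_g$ as $S_g$ plus a combination of the $E_a$, with $S_g\in S$. Then $\operatorname{rank}S_g\le Q'+N$. By the claim, the $S_g$ together involve at most $Q(Q'+N+\mu)$ blocks. By (2.2), there is a projection $V\to C_0$ that vanishes on the spaces $C_j$ of these blocks. Applied to rows, it fixes every $T_\Lambda\varepsilon_g$ and annihilates every $S_g$. The slices of $\mathcal G$ therefore lie in the span of at most $Q'$ rank-one matrices. □

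The last lemma shows that an arbitrary short decomposition must respect many blocks.

**LEMMA B.5.** *Fix an integer $n_0$, and let $m$ be sufficiently large in terms of $N,M,K,n_0$. Let $x_s\circ y_s$, $1\le s\le n\le R$, be linearly independent matrices whose span $L$ contains $H$. Then there is a subspace $U_0\subset U$ of dimension at most $\mu$ such that, for at least $n_0$ values of $j$, one of these matrices has the form*

$$(e_j+w)\circ y,\qquad w\in U_0,\quad0\ne y\in C_j. \tag{B.3}$$

*Proof.* Put $E=(L+L_*)/L_*$, and let $t_s\in E$ be the class of $x_s\circ y_s$. Then $\dim E\le n-\dim H\le\mu K$.

Index the rows by $\alpha=1,\dots,m+\nu$, and put $C_\alpha=C_0$ for $\alpha>m$. Row $\alpha$ of every matrix in $L_*$ lies in $C_\alpha$. Taking that row therefore induces a linear map $F_\alpha:E\to V/C_\alpha$ with

$$F_\alpha(t_s)=x_s(\alpha)\,(y_s\bmod C_\alpha). \tag{B.4}$$

We use four standard facts; see [9, 10] for the first three and [13] for the last.

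- The irreducible components of a subset of $\mathbb C^a$ defined by quadrics have degrees adding up to at most $2^a$.
- The closure of a linear image of an irreducible variety has no larger degree than the variety.
- An irreducible variety of degree at most $D$ is the zero set of polynomials of degree at most $D$.
- Forms of degree $D$ in $N$ variables with no common zero except the origin generate an ideal containing all forms of degree $ND$.

Put $D=2^{(\mu+1)K}$.

*Step 1. If $Y\subset V$ is the zero set of forms of degree $D$ and $\dim Y\le K-N$, then the number of $s$ with $y_s\in Y$ is bounded.*

The set $Y$ is defined over a field $F$ with a bounded number of generators. The $N$-tuples of vectors having a nontrivial linear combination in $Y$ form a variety defined over $F$, of dimension at most

$$(N-1)+(N-1)K+\dim Y<NK.$$

Hence $C_j\cap Y=\{0\}$ for every $F$-generic block $j$.

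Choose a linear form $\phi$ that is nonzero on every $y_s$. For an $F$-generic $j$, the fourth fact, applied on $C_j$, gives

$$\phi^{ND}=f+\sum_l\psi_lf_l.$$

Here $f$ vanishes on $Y$, the $\psi_l$ are linear forms vanishing on $C_j$, and the $f_l$ are forms of degree $ND-1$. For $y_s\in Y$, (B.4) yields

$$x_s(j)\,\phi(y_s)^{ND}=\sum_l\psi_l(F_j(t_s))\,f_l(y_s).$$

The right side is a polynomial of degree $ND$ in $(t_s,y_s)$, and such polynomials form a space of bounded dimension. All but boundedly many rows $\alpha$ are $F$-generic blocks. So the vectors $x_s$ with $y_s\in Y$ span a space of bounded dimension. Since the $x_s\circ y_s$ are independent, their number is bounded.

*Step 2. A large component.*

By (B.4), all points $(t_s,y_s)$ lie in

$$\{(t,y)\in E\times V:\ F_\alpha(t)\wedge(y\bmod C_\alpha)=0\text{ for all }\alpha\}.$$

This set is defined by quadrics. It has an irreducible component $W$, of degree at most $D$, that contains $(t_s,y_s)$ for at least $n/D\ge(R-\mu K)/D$ indices $s$.

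Let $Y$ be the closure of the projection of $W$ to $V$. Scaling $y$ is an action of a connected group, so it preserves each component. Thus $Y$ is a cone of degree at most $D$, and hence a zero set of forms of degree $D$. For large $m$, Step 1 forces $\dim Y>K-N$.

In particular, $Y$ is contained in no $C_\alpha$. The equation

$$F_\alpha(t)=\chi_\alpha(t,y)\,(y\bmod C_\alpha)$$

therefore defines a rational function $\chi_\alpha$ on $W$, regular wherever $y\notin C_\alpha$.

*Step 3. The functions $\chi_\alpha$ span a space of dimension at most $\mu$.*

Suppose that $\mu+1$ of them are independent, and let $X$ be their span. Let $\Phi$ be the space of linear forms on $V$ that vanish on the corresponding spaces $C_\alpha$. Every product $\chi\phi$, with $\chi\in X$ and $\phi\in\Phi$, is a linear function of $t$ on $W$. These products therefore span a space of dimension at most $\mu K$.

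Put $h=K-N-(\mu+1)Q$. Since $\Phi$ has codimension at most $(\mu+1)Q$ and $\dim Y>K-N$, it contains $h+1$ forms that are algebraically independent on $W$. Choose a smooth point of $W$ at which their differentials are independent and all functions in $X$ are regular. Taking linear combinations gives $\phi_1,\dots,\phi_h\in\Phi$ that vanish at this point and belong to a system of local coordinates.

Expand functions in power series in these coordinates and fix a graded monomial order. The space $X$ has a basis with distinct least monomials $\mathfrak m_0,\dots,\mathfrak m_\mu$. The products of this basis with the $\phi_l$ have least monomials $\mathfrak m_a\phi_l$. For $a\ne b$, the equation $\mathfrak m_a\phi_l=\mathfrak m_b\phi_{l'}$ has at most one solution $(l,l')$. Hence the products span a space of dimension at least

$$(\mu+1)h-\binom{\mu+1}{2}.$$

By (2.2) this exceeds $\mu K$, a contradiction.

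*Step 4. The subspace $U_0$.*

Choose a basis $\chi_{\alpha_1},\dots,\chi_{\alpha_\gamma}$ of the span of the $\chi_\alpha$, where $0\le\gamma\le\mu$. Write $\chi_\alpha=\sum_a\omega_a(\alpha)\chi_{\alpha_a}$, and let $U_0$ be the span of the vectors $\omega_a\in U$.

Among the indices with $(t_s,y_s)\in W$, discard those with $y_s\in C_0\cup C_{\alpha_1}\cup\dots\cup C_{\alpha_\gamma}$. By Step 1, their number is bounded. Also discard the at most $\mu K$ indices with $x_s\in U_0$.

For every remaining $s$, the vector $x_s-\sum_ax_s(\alpha_a)\omega_a$ is nonzero. By (B.4), its coordinate $\alpha$ vanishes unless $y_s\in C_\alpha$. Since $y_s$ lies outside $C_0$ and in at most one $C_j$, the matrix $x_s\circ y_s$ has the form (B.3).

By linear independence, each $j$ occurs at most $(\mu+1)N$ times. The number of remaining indices is at least $R/D$ minus a bounded quantity. For large $m$, at least $n_0$ values of $j$ occur. □

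*Proof of Theorem 2.2.* Take a minimal decomposition $\mathcal X=\sum_{s=1}^nx_s\circ\bar b_s\circ y_s$. Then $n\le R$, the matrices $x_s\circ y_s$ are independent, and their span $L$ contains $H$. We show that $L=L_p$ for some $p$.

Apply Lemma B.5 with $n_0=(2\mu K)^2+\mu K$. Let $q$ be the quotient map $U\otimes V\to(U\otimes V)/L$. Since $qT_*$ vanishes on $\mathcal B=\ker\Gamma$, there is a linear map $\pi$ with $qT_*=\pi\Gamma$. For $\zeta\in Z'$ and $w\in U_0$, define a linear map on $V$ by

$$\Theta_{\zeta,w}(c)=\pi(\zeta\circ c)+q(w\circ c).$$

Together these maps form one linear map on $(Z'\oplus U_0)\otimes V$. Choose bases of $U_0$ and of its range, and let $F$ be generated by the at most $(2\mu K)^2$ entries of its matrix. Among the blocks supplied by Lemma B.5, select $\mu K$ that are $F$-generic. Write their matrices (B.3) as

$$(e_j+w_j)\circ\sum_i\eta_{j,i}c_{j,i}\in L. \tag{B.5}$$

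Applying $q$ gives

$$\sum_i\eta_{j,i}\,\Theta_{\zeta_{j,i},w_j}(c_{j,i})=0.$$

For fixed $j$, regard this as a linear system in the $NK$ coordinates of the $c_{j,i}$. Its coefficients lie in a field $F_1$ obtained from $F(\zeta_j)$ by adjoining at most $N+\mu=\rho$ numbers, namely the $\eta_{j,i}$ and the coordinates of $w_j$. The $NK$ coordinates are algebraically independent over $F(\zeta_j)$, so they have transcendence degree at least $NK-\rho$ over $F_1$. The system therefore has rank at most $\rho$. In particular,

$$\operatorname{rank}\Theta_{\zeta_{j,i},w_j}\le\rho\qquad\text{whenever }\eta_{j,i}\ne0. \tag{B.6}$$

Take $\mu$ of the selected blocks, and in each of them one index $i$ with $\eta_{j,i}\ne0$. The corresponding $\zeta_{j,i}$ form a basis of $Z'$. Define $\Lambda:Z'\to U_0$ on this basis by $\Lambda\zeta_{j,i}=w_j$. By (B.6), the ranges of all the maps $\Theta_{\zeta,\Lambda\zeta}$ lie in one space of dimension at most $\mu\rho=\delta$.

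This space contains $q(L_\Lambda)$, because $qT_\Lambda=\big(\pi+q(\Lambda\otimes\mathrm{id})\big)\Gamma$. By Lemma B.4, $\Lambda$ is the $p$th coordinate projection for some $p$. As $\dim L\le R=\dim L_p$, we also have

$$\dim L/(L\cap L_p)\le\dim L_p/(L\cap L_p)\le\delta. \tag{B.7}$$

It remains to remove the error $\delta$. Consider any selected block $j$ and any $i$ with $\eta_{j,i}\ne0$, and put $w=w_j-\Lambda\zeta_{j,i}$. The map

$$\Theta_{0,w}=\Theta_{\zeta_{j,i},w_j}-\Theta_{\zeta_{j,i},\Lambda\zeta_{j,i}}$$

has rank at most $\rho+\delta$. So $w\circ c\in L$ for all $c$ in a subspace of dimension at least $K-\rho-\delta$. By (B.7), $w\circ c\in L_p$ for all $c$ in a subspace of dimension at least $K-\rho-2\delta\ge2$. Lemma B.2 forces $w=0$, that is, $w_j=z_{j,i+p}$.

The vectors $z_{j,i+p}$, $i\in P$, are distinct. So only one $\eta_{j,i}$ is nonzero in each selected block, and (B.5) is a nonzero multiple of $T_p\varepsilon_{j,i}$. There are $\mu K$ selected blocks, so (B.1) gives $L_p\subset L$. Hence $n=R$ and $L=L_p$.

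By Lemma B.2, the $x_s\circ y_s$ are the matrices (2.3), up to order and scaling. Their independence determines the mode two vectors. The decomposition is therefore one of (2.4).

Finally, the mode three vectors are pairwise nonproportional. Decomposition $p$ pairs $c_{j,i}$ with $e_j+z_{j,i+p}$ and $c_l$ with $u_{l-2v_p}$. These mode one directions differ for different $p$, so the $N$ decompositions have no term in common. All assertions follow, with $d=\mu K$. □

## Appendix C. Proof of Theorem 3.1

We use the following result. It is Theorem 1.2 of [3] for simple graphs and is extended to multigraphs in Theorem 5.1 of that paper.

**LEMMA C.1** (Boyadzhiyska, Christoph, and Szabó [3]). *Let a bipartite multigraph on $2R$ vertices be the union of three perfect matchings. For any nonnegative integers $n_1,n_2,n_3$ with sum $R-1$, it has a matching consisting of $n_i$ edges from the $i$th perfect matching, $i=1,2,3$.*

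*Proof of Theorem 3.1.* It suffices to find one common term. Removing it preserves (1.3). If at least two terms remain, it also preserves (3.1): a k-rank can decrease only from $R$ to $R-1$, and in that case the new sum is at least $(R-1)+4$. If one term remains on each side, these terms are equal.

Form a bipartite multigraph whose vertices are the terms of the two decompositions. Each column of $\mathbf A$ occurs, up to scaling, in exactly one term on each side. Join these two terms by an $\mathbf A$-edge, and define $\mathbf B$-edges and $\mathbf C$-edges likewise. This gives three perfect matchings.

Suppose that a set of edges covers precisely the vertices other than two terms $x,y$ on opposite sides. Suppose also that it has at most $k_{\mathbf A}-1$, $k_{\mathbf B}-1$, and $k_{\mathbf C}-1$ edges of the three types. In each mode, pass to the quotient by the span of the columns belonging to these edges. Every covered term vanishes, so $x$ and $y$ have the same image. This image is nonzero by the definition of k-rank.

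The mode one vectors of $x$ and $y$ are thus proportional in the quotient. If at most $k_{\mathbf A}-2$ of the edges are $\mathbf A$-edges, these vectors must come from the same column of $\mathbf A$. The same holds in the other modes.

By (3.1), we can choose nonnegative integers

$$n_1\le k_{\mathbf A}-2,\qquad n_2\le k_{\mathbf B}-2,\qquad n_3\le k_{\mathbf C}-1$$

with sum $R-1$. Lemma C.1 supplies a matching with these counts, which leaves two terms $x,y$ uncovered. By the preceding argument, $x$ and $y$ are joined by an $\mathbf A$-edge and by a $\mathbf B$-edge. If $n_3\le k_{\mathbf C}-2$, they are also joined by a $\mathbf C$-edge.

Otherwise $n_3=k_{\mathbf C}-1\ge1$. Remove one $\mathbf C$-edge from the matching. Add the $\mathbf A$-edge at one of its endpoints and the $\mathbf B$-edge at the other. The added edges avoid $x$ and $y$, because the edges of these two types at $x$ and $y$ join them to each other. The new set covers the same vertices, with counts at most $k_{\mathbf A}-1$, $k_{\mathbf B}-1$, and $k_{\mathbf C}-2$. So $x$ and $y$ are joined by a $\mathbf C$-edge in this case too.

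Hence $x$ and $y$ are proportional. They have the same nonzero image in the quotient, so they are equal. □
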